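# Oracle Inequalities for Average-Reward RL That Adapt to Both Span and Action Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a policy for an average-reward Markov decision process (MDP) from a fixed number of generative model queries. The oracle inequality of Zurek and Chen (2025) competes with any constant-gain policy $\pi$ to accuracy $\varepsilon$ using $\widetilde O(SAH_\pi/\varepsilon^2)$ queries, where $H_\pi$ is one plus the bias span of $\pi$. We show that the number of actions $A$ can be replaced by the *coverage coefficient* $C_\pi=A\max_{s,a}\pi(a\mid s)\in[1,A]$. A single nonadaptive algorithm, knowing neither $H_\pi$ nor $C_\pi$, competes with all such policies using $\widetilde O(SC_\pi H_\pi/\varepsilon^2)$ queries. This can be far fewer than one query per state-action pair, and the result extends to infinite action spaces. We prove that the logarithmic factor in this inequality is optimal up to an absolute constant among nonadaptive algorithms, and that adaptive sampling cannot improve the polynomial factors. In the worst case, the same algorithm attains the sharp nonadaptive minimax rate, whose published proof uses prior knowledge of the span.

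## 1 Introduction

Average-reward reinforcement learning (RL) models tasks that continue indefinitely. Its basic statistical question is how many calls to a simulator are needed to find a policy whose long-run reward is within $\varepsilon$ of optimal.

For weakly communicating MDPs the worst-case answer is $\widetilde\Theta(SAH^\star/\varepsilon^2)$, where $H^\star$ is one plus the optimal bias span. Zurek and Chen (2025) attained this rate without knowing $H^\star$. They also proved an oracle inequality, in which $H^\star$ is replaced by the corresponding parameter $H_\pi$ of any comparator policy $\pi$. This makes one factor of the sample complexity depend on the comparator, but leaves the factor $A$ untouched. Their algorithms, like the sharper one of Zurek and Chen (2026), sample all actions equally, even when a constant fraction of the actions is optimal.

In this paper we make the action factor depend on the comparator as well.

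- **An oracle inequality with $C_\pi$ in place of $A$** (Theorem 1). It improves on the earlier inequality for every comparator, by a factor that can be of order $A$ up to logarithms. In the leading term, coverage is needed only on average over the states that the comparator visits (Theorem 3).
- **Matching lower bounds** (Theorems 4 and 5). For nonadaptive sampling these include the logarithmic factors. No algorithm that samples all actions equally can come close to our guarantee (Theorem 12).
- **Sharper worst-case bounds without prior knowledge** (Corollary 2 and Theorem 6). These follow from the same analysis, for both a fixed budget and a fixed accuracy.

### 1.1 Related Work

Table 1 lists the closest results. Zurek and Chen (2024) obtained the optimal span-based rate when the span is known, and Zurek and Chen (2025) removed that requirement. Zurek and Chen (2026) determined the nonadaptive minimax complexity up to constants, using a discount factor tuned to the span. They observe that making their result span-agnostic by a union bound costs a $\log\log n$ term, and they leave open whether this is avoidable. Corollary 2 shows that it is. A model-free span-agnostic algorithm appears in arXiv:2612.20059. All of these bounds are at least linear in $A$.

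| Algorithm | Sample complexity | Reference | Prior knowledge |
|---|---|---|---|
| Horizon calibration | $\frac{SAH^\star}{\varepsilon^2}\log^3\frac{SAH^\star}{\delta\varepsilon}$ | Zurek and Chen (2025) | No |
| Span penalization | $\widetilde O\big(SA\inf_\pi H_\pi/\varepsilon_\pi^2\big)$ | Zurek and Chen (2025) | No |
| Discounted plug-in | $\frac{SAH^\star}{\varepsilon^2}\log\frac{SA}{\delta}$ | Zurek and Chen (2026) | Yes |
| Model-free | $\widetilde O(SAH^\star/\varepsilon^2)$ | arXiv:2612.20059 | No |
| Pooled pessimism | $S\inf_\pi\frac{H_\pi}{\varepsilon_\pi^2}\min\big\{C_\pi LJ^2,\ A\log\frac{SA}\delta\big\}$ | Theorem 1 | No |

**Table 1.** Queries sufficient for an $\varepsilon$-optimal policy with probability $1-\delta$, up to constants. The infima are over constant-gain policies with $\varepsilon_\pi:=\varepsilon-(\rho^\star-\rho^\pi)>0$. Here $L\asymp\log(2S/\delta)$ and $J\asymp\log(2+A/L)$.

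In bandits it is known that having many good arms makes finding one easier (Aziz et al., 2018; Katz-Samuels and Jamieson, 2020; Zhao et al., 2023). The last two papers adapt to the number of good arms by examining random subsets at many scales, and we borrow this idea. Their benchmark is a quantile of the arm means. Ours is an arbitrary randomized policy, whose actions need only be good on average and whose action values depend on an unknown bias function.

Several other ingredients come from earlier work. Span clipping is due to Fruit et al. (2018). Monotone pessimistic operators for average-reward problems were developed by Zurek, Zamir and Chen (2025). Our confidence bounds are in the style of Catoni (2012). Lemma 8 is a one-sided form of the residual bracketing of Zurek and Chen (2026), which refines the absorbing MDP argument of Agarwal et al. (2020). Theorem 3 uses an auxiliary bias function, as Wang (2026) does for unequal sample sizes.

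## 2 Problem Setup

An MDP has a finite state space $\mathcal S$ of size $S$, an action space $\mathcal A$, unknown transition distributions $P_{sa}$, and known rewards $r(s,a)\in[0,1]$. A query at $(s,a)$ returns an independent draw from $P_{sa}$. An algorithm is *nonadaptive* if it chooses all its queries, possibly at random, before seeing any answer. We write the total budget as $SB$, with $B\ge2$ an integer. Thus $n$ samples per state-action pair corresponds to $B=An$.

**Average-reward criterion.** Policies are stationary and may be randomized. A policy $\pi$ has transition matrix $P_\pi$, reward vector $r_\pi$, and Cesàro limit matrix $P_\pi^\infty$. Its gain is $\rho^\pi=P_\pi^\infty r_\pi$, and its bias $h^\pi$ satisfies $\rho^\pi+h^\pi=r_\pi+P_\pi h^\pi$. We identify constant vectors with scalars. Let $\|h\|_{\rm span}=\max h-\min h$ and $H_\pi=\|h^\pi\|_{\rm span}+1$. For $h\in\mathbb R^{\mathcal S}$, define
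$$g(\pi,h)=\min_s\,(r_\pi+P_\pi h-h)(s).$$
Evaluating at a maximizer of $h$ shows that $g(\pi,h)\le1$. If $\rho^\pi$ is constant, then $g(\pi,h^\pi)=\rho^\pi$.

In a finite weakly communicating MDP the optimal gain $\rho^\star$ is constant. The optimal bias $h^\star$ solves the optimality equation (Puterman, 1994), meaning that the gaps
$$\Delta(s,a)=\rho^\star+h^\star(s)-r(s,a)-P_{sa}h^\star$$
satisfy $\min_a\Delta(s,a)=0$ for every $s$. We set $H^\star=\|h^\star\|_{\rm span}+1$.

**Coverage.** In the *finite case*, $|\mathcal A|=A$ and the reference policy $\pi_0$ is uniform. In the *general case*, $\mathcal A$ is any measurable space, $r$ and $P$ are measurable, and $\pi_0$ is any policy from which we can sample. Define
$$C_\pi(s)=\inf\{C:\pi(\cdot\mid s)\le C\pi_0(\cdot\mid s)\},\qquad C_\pi=\max_sC_\pi(s).$$
We consider comparators with $C_\pi<\infty$. In the finite case, $C_\pi=A\max_{s,a}\pi(a\mid s)\le A$.

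## 3 Main Results

Let $K=A$ in the finite case and $K=B$ in the general case. Writing $\log_+=\max\{\log,0\}$, set
$$L=\lceil\log(S/\delta)\rceil+2,\qquad J=1+\log_+(K/L),$$
$$\Gamma(C)=\begin{cases}\min\{CLJ^2,\ A(L+J)\}&\text{in the finite case,}\\ CLJ^2&\text{in the general case.}\end{cases}$$
Throughout, $\delta\in(0,1)$, and $c$ denotes a positive absolute constant that may vary between statements.

### 3.1 Fixed-Budget Setting

At each state $s$ we draw a random *list* of actions $a_1,\dots,a_K$. It is a uniform permutation of $\mathcal A$ in the finite case, and an i.i.d. sample from $\pi_0(\cdot\mid s)$ in the general case. Position $i$ receives
$$n_i=\Big\lfloor\frac{B}{2d_i}\Big\rfloor\text{ queries},\qquad d_i=\min\{K,\ J\max\{i,L\}\}.\tag{1}$$
Call the answers $X_{i1},\dots,X_{in_i}$. Since $\sum_{i\le K}1/\max\{i,L\}\le J$, we have $\sum_in_i\le B$.

The algorithm evaluates sets of positions by pooling their samples. For $I\subseteq\{1,\dots,K\}$, define
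$$n_I=\sum_{i\in I}n_i,\qquad \ell_I=2L+\sum_{i\in I}b_i,\qquad b_i=1+2\log_+(i/L).$$
If $n_I>24\ell_I$, let $\pi_I$ play $a_i$ with probability $n_i/n_I$ for $i\in I$.

Let $\gamma=1-1/B$, and let $\mathcal M$ be the set of powers of two in $[1,B]$. For $V\in\mathbb R^{\mathcal S}$, put $Y_{it}=r(s,a_i)+\gamma V(X_{it})$. When $n_I>24\ell_I$, define
$$\widehat{\mathcal T}_IV(s)=\max_{M\in\mathcal M}\min\bigg\{\gamma\min V+M,\ \ -M\log\frac{\sum_{i\in I}\sum_{t\le n_i}e^{-Y_{it}/M}}{n_I-24\ell_I}\bigg\}.\tag{2}$$
For all other nonempty $I$, set $\widehat{\mathcal T}_IV(s)=-\infty$. Finally, set $\widehat{\mathcal T}_\emptyset V(s)=\gamma\min V$ and $\pi_\emptyset=\pi_0$, and let $\widehat{\mathcal T}V(s)=\max_I\widehat{\mathcal T}_IV(s)$.

> **Algorithm 1: Pooled Pessimism**
>
> **Input:** budget per state $B$, failure probability $\delta$.
> 1. Independently at each state, draw a list and make the queries (1).
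> 2. Starting from $\mathbf 0$, apply $\widehat{\mathcal T}$ a total of $\lceil2B\log B\rceil$ times to obtain $\widetilde V$.
> 3. At each $s$, set $\widehat\pi(\cdot\mid s)=\pi_I$ for a set $I$ maximizing $\widehat{\mathcal T}_I\widetilde V(s)$.
> 4. Return $\widehat\pi$ and the certificate $\widehat\rho=\max\{0,(\min\widetilde V-1)/B\}$.

The maximization over $I$ reduces to sorting (Appendix A). The algorithm therefore uses $\widetilde O(SB^2)$ arithmetic operations, however large $\mathcal A$ is.

**Theorem 1.** *For any MDP, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\min_s\rho^{\widehat\pi}(s)\ \ge\ \widehat\rho\ \ge\ \sup_{\pi,h}\bigg\{g(\pi,h)-1700\sqrt{\frac{(\|h\|_{\rm span}+1)\,\Gamma(C_\pi)}{B}}\bigg\}.$$
*In particular,*
$$\min_s\rho^{\widehat\pi}(s)\ \ge\ \sup_{\pi:\ \rho^\pi\text{ constant}}\bigg\{\rho^\pi-1700\sqrt{\frac{H_\pi\,\Gamma(C_\pi)}{B}}\bigg\}.$$

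With the same number of queries, the error term in the oracle inequality of Zurek and Chen (2025) is $\widetilde O(\sqrt{H_\pi A/B})$. Theorem 1 replaces $A$ by $C_\pi$, so the best comparator now balances suboptimality, span and coverage. In the finite case the bound also has no logarithmic dependence on the sample size.

### 3.2 Consequences of the Oracle Inequality

**Corollary 2.** *Each of the following holds with probability at least $1-\delta$.*

*(a) In a finite weakly communicating MDP with $B=An$,*
$$\rho^{\widehat\pi}\ge\rho^\star-c\sqrt{H^\star\log(2SA/\delta)/n}.$$
*This remains true if (1) is replaced by $n_i=n$.*

*(b) If moreover every state has at least $k$ actions with $\Delta(s,a)\le\varepsilon/2$, then $\widehat\pi$ is $\varepsilon$-optimal as soon as*
$$SB\ge c\,\frac{SA}{k}\cdot\frac{H^\star}{\varepsilon^2}\,LJ^2 .$$

*(c) Let $\mathcal A=[0,1]^d$ with $\pi_0$ uniform. Suppose the optimality equation has a solution $(\rho^\star,h^\star)$ with $\Delta(s,a)\le\lambda\|a-a_s^\star\|_\infty^\alpha$ for some $\lambda,\alpha>0$ and actions $a_s^\star$. Then a budget of $\widetilde O\big(SH^\star\varepsilon^{-2}\max\{1,2\lambda/\varepsilon\}^{d/\alpha}\big)$ makes $\widehat\pi$ $\varepsilon$-optimal.*

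Part (a) matches the nonadaptive minimax lower bound of Zurek and Chen (2026) up to a constant. In part (b), if $k$ is proportional to $A$, the sample complexity is polylogarithmic in $A$. The algorithm is not given $H^\star$, $k$, $\lambda$ or $\alpha$.

A comparator may need one precise action at a few rarely visited states, which forces $C_\pi=A$. The next result shows that the leading term is still small in this situation.

**Theorem 3.** *For a policy $\pi$ with a unique stationary distribution $\mu^\pi$, let $\overline C_\pi=\sum_s\mu^\pi(s)C_\pi(s)$, and let $u^\pi$ solve $C_\pi(\cdot)+P_\pi u^\pi-u^\pi=\overline C_\pi$. The event in Theorem 1 can be chosen so that, for all such $\pi$,*
$$\widehat\rho\ \ge\ \rho^\pi-1700\sqrt{\frac{H_\pi\overline C_\pi LJ^2}{B}}-c\,\frac{\|u^\pi\|_{\rm span}LJ^2}{B}.$$

### 3.3 Lower Bounds

Both lower bounds concern the finite case. They allow the algorithm to know $H$ and to return a randomized policy.

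**Theorem 4.** *Let $S,A\ge2$ be even, $H\ge4$, $\delta\le10^{-3}$ and $B\ge H(A+L)J^2$. For every nonadaptive algorithm making at most $SB$ queries, there are an MDP and a gain-optimal policy $\pi$, with constant gain and $H_\pi\le H$, such that with probability greater than $\delta$,*
$$\min_s\rho^{\widehat\pi}(s)\le\rho^\pi-c\sqrt{HC_\pi LJ^2/B}.$$
*If $L$ and $J$ are replaced by their values for $S=2$, the MDP can be taken to be communicating.*

Consider the smallest $\kappa$ for which a nonadaptive algorithm can guarantee error $\sqrt{\kappa H_\pi C_\pi/B}$ against all constant-gain comparators. In the range of Theorem 4, Theorems 1 and 4 give
$$\kappa\asymp\log\frac S\delta\cdot\log^2\Big(2+\frac{A}{\log(S/\delta)}\Big).$$
When $\delta\le1/S$, the same holds within the class of communicating MDPs. Adaptive sampling can save at most this logarithmic factor.

**Theorem 5.** *Let $S\ge2$ be even, let $C\ge2$ be an integer dividing $A$, and let $H\ge4$ and $B\ge HC$. For every algorithm making at most $SB$ queries, adaptive or not, there is a communicating MDP with the following properties. It has a gain-optimal policy $\pi$ with $H_\pi\le H$ and $C_\pi=C$, and $\rho^{\widehat\pi}\le\rho^\pi-c\sqrt{HC/B}$ with probability at least $1/10$.*

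### 3.4 Fixed-$\varepsilon$ Setting

A stopping rule that certifies $\varepsilon$-optimality must rule out a better action among those it has not tried, so we do not seek a saving in $A$ here. Our operator does, however, reduce the factor $\log^3(SAH^\star/\delta\varepsilon)$ in the stopping guarantee of Zurek and Chen (2025).

**Theorem 6.** *There is an algorithm with inputs $\varepsilon,\delta\in(0,1)$ that has the following property in every finite weakly communicating MDP. With probability at least $1-\delta$, it stops after*
$$O\Big(\frac{SAH^\star}{\varepsilon^2}\log\frac{2SA\log(H^\star+2)}{\delta}\Big)$$
*queries and returns $\widehat\pi,\widehat\rho$ with $\widehat\rho\le\rho^{\widehat\pi}\le\rho^\star\le\widehat\rho+\varepsilon$.*

## 4 Proof Sketches

This section is informal. Complete proofs are in Appendix B.

### 4.1 Proof sketch for Theorem 1

A first attempt is to subsample about $C_\pi$ actions per state and run an existing algorithm. This can fail because $\pi$ is only good on average. Its performance may rest on actions that it plays with probability $1/H_\pi$ and that have advantage of order $H_\pi$. Such actions are hard to find, but few samples are needed to recognize them. The allocation (1) exploits this tradeoff at every scale.

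Fix a scale $M$. We give each action a score $x(a)$, which is its variance-penalized advantage divided by $M$. Position $i$ can be recognized as good when $n_ix(a_i)\gtrsim J$, that is, when $i\lesssim Bx(a_i)/J^2$. The expected number of such positions is therefore about
$$\frac B{J^2}\,\mathbb E_{\pi_0}[x_+]\ \ge\ \frac{B}{C_\pi J^2}\,\mathbb E_\pi[x].$$
The right side involves only the comparator's average score. Once it is of order $L$, there are $L$ recognizable positions with probability $1-e^{-L}$. Pooling them lets us pay for the confidence level $L$ once, not once per action.

The variance penalty is absorbed by replacing $h$ with $h+12h^2/M$, at a cost of $O(H_\pi/M)$ in gain. This is a pointwise form of the total variance argument of Azar et al. (2013). The resulting error is $O(H_\pi/M+MC_\pi LJ^2/B)$, which we optimize over $M$.

It remains to show that the certificate is valid. The failure probabilities at different scales $M$ decay geometrically on both sides of one critical scale, so maximizing over $M$ costs only a constant. A monotonicity argument handles the dependence of the fixed point on the samples.

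### 4.2 Proof sketch for Theorem 4

We make each action slightly better than the others with probability $e^{-j}$, where $j$ is one of $\Theta(J)$ hidden scales. To succeed with probability $1-e^{-L}$, the learner must examine about $Le^j$ actions. It needs a log-likelihood ratio of order $J$ to overcome the prior odds against any one of them. Different scales call for geometrically different sample sizes per action, so only an $O(1/J)$ fraction of the budget helps at a typical scale. Together these effects give the factor $e^jLJ^2$.

## 5 Conclusion

For a fixed query budget, both the span and the number of actions in the sample complexity can be replaced by properties of the comparator, without knowing either property. The resulting oracle inequality is optimal up to constants for nonadaptive sampling. We leave open the exact logarithmic factor for adaptive sampling, and whether the $\log\log H^\star$ term in Theorem 6 is necessary.

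## A Additional Notation and Guide to Appendices

This appendix collects elementary facts. Appendix B proves the upper bounds and then the lower bounds. Appendix C gives an example separating Algorithm 1 from uniform sampling.

**The function $\psi$.** Let $\psi(z)=1-e^{-z}$ and $\omega(z)=z-\psi(z)\ge0$. Since $\omega$ is convex and $\omega(0)=0$, we have $\omega(z)\ge2\omega(z/2)$. For $z\ge-1$,
$$\omega(z)\le z^2,\qquad\psi(z)^2\le6\omega(z).\tag{3}$$
The first bound follows from $e^y\le1+y+y^2$ for $y\le1$. For the second, $6\omega-\psi^2$ vanishes at $0$, and its derivative $\psi(z)(6-2e^{-z})$ has the sign of $z$ on $[-1,\infty)$.

Now let $Z\ge-1$ be a bounded random variable. Applying $e^y\le1+y+y^2$ to $y=\pm\psi(Z)/12$ and using (3) gives
$$\mathbb Ee^{\psi(Z)/12}\le e^{\mathbb EZ/12-\mathbb E\omega(Z)/24},\qquad \mathbb Ee^{-\psi(Z)/12}\le e^{-\mathbb E[Z-\frac32Z^2]/12}.\tag{4}$$

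**The weights.** We have $L\ge3$ and $b_i\le2J$. Also $\sum_ie^{-b_i}\le e^{-1}(L+L^2\sum_{i>L}i^{-2})\le L$. Hence
$$\sum_Ie^{-\ell_I}=e^{-2L}\prod_i(1+e^{-b_i})\le e^{-L}\le\frac{\delta}{7S}.\tag{5}$$

**The operator.** Rearranging (2) shows that, for nonempty $I$, we have $\widehat{\mathcal T}_IV(s)\ge v$ if and only if some $M\in\mathcal M$ satisfies
$$M\ge v-\gamma\min V\qquad\text{and}\qquad\sum_{i\in I}\sum_{t\le n_i}\psi\Big(\frac{Y_{it}-v}M\Big)\ge24\ell_I.\tag{6}$$
The first condition makes every argument of $\psi$ at least $-1$. The second forces $n_I>24\ell_I$, because $\psi<1$.

Call an operator $\mathcal T$ on $\mathbb R^{\mathcal S}$ *regular* if it has three properties:

- it is monotone;
- $\mathcal T(V+t\mathbf 1)=\mathcal TV+\gamma t\mathbf 1$ for all $t\in\mathbb R$;
- its coordinate $s$ uses only the list and samples of state $s$.

The first two make it a $\gamma$-contraction in $\|\cdot\|_\infty$.

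The operator $\widehat{\mathcal T}$ is regular, and $\mathbf 0\le\widehat{\mathcal T}\mathbf 0\le\mathbf 1$. So its iterates from $\mathbf 0$ increase to a fixed point $\widehat V\in[0,B]^{\mathcal S}$, and the iteration count in Algorithm 1 gives
$$\widehat V-\tfrac1B\mathbf 1\le\widetilde V\le\widehat{\mathcal T}\widetilde V\le\widehat V.\tag{7}$$
For a distribution $\nu$ over actions, write $\mathcal T^\nu V(s)=\mathbb E_{a\sim\nu}[r(s,a)+\gamma P_{sa}V]$.

**Computation.** At most $B$ positions have $n_i>0$, and the others need not be generated. Fix $M$ and let $E_i=\sum_te^{-Y_{it}/M}$. We must maximize the ratio $(n_I-24\ell_I)/\sum_{i\in I}E_i$. Suppose its maximum is $\theta>0$. The set $\{i:n_i-24b_i>\theta E_i\}$ maximizes $n_I-24\ell_I-\theta\sum_{i\in I}E_i$, so it also attains the ratio $\theta$. It therefore suffices to sort the positions by $(n_i-24b_i)/E_i$ and check each prefix.

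**Chernoff bound.** We use $\mathbb P(U\le\mathbb EU/2)\le e^{-\mathbb EU/8}$ for $U=\sum_i\mathbb I\{y_i\ge t_i\}$ with fixed thresholds $t_i$. This is standard for independent $y_i$. It also holds when $(y_i)$ is a uniform permutation of fixed numbers. Such a vector is negatively associated (Joag-Dev and Proschan, 1983), hence so are the indicators, and Chernoff bounds apply to negatively associated indicators (Dubhashi and Ranjan, 1998).

## B Proofs of Main Theorems

### B.1 Proofs of Theorems 1 and 3 and Corollary 2

Lemmas 7 and 8 hold conditionally on the lists, and for any fixed allocation $(n_i)$.

**Lemma 7.** *Fix a state $s$, a set $I$ with $n_I>24\ell_I$, and a vector $V$.*

*(a) With probability at least $1-e^{-\ell_I}$, we have $\widehat{\mathcal T}_IV(s)<\mathcal T^{\pi_I}V(s)$.*

*(b) Fix $M\in\mathcal M$ with $M\ge V(s)-\gamma\min V$, and define the score*
$$x_s(a)=\mathbb E_{s'\sim P_{sa}}\big[Z-\tfrac32Z^2\big]\le1,\qquad Z=\frac{r(s,a)+\gamma V(s')-V(s)}M.\tag{8}$$
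*If $\sum_{i\in I}n_ix_s(a_i)\ge36\ell_I$, then $\widehat{\mathcal T}_IV(s)\ge V(s)$ with probability at least $1-e^{-\ell_I}$.*

Since $x_s\le1$, the hypothesis of (b) itself implies $n_I>24\ell_I$.

*Proof.* (a) Let $v=\mathcal T^{\pi_I}V(s)$. For each $M\in\mathcal M$ with $M\ge v-\gamma\min V$, put
$$Z_{it}=\frac{Y_{it}-v}M,\qquad F_M=\sum_{i\in I,\,t}\psi(Z_{it}),\qquad\Omega_M=\sum_{i\in I,\,t}\mathbb E\omega(Z_{it}).$$
The $Z_{it}$ are independent and at least $-1$. Their means sum to zero by the definition of $\pi_I$. Thus $\mathbb EF_M=-\Omega_M\le0$, and $\operatorname{Var}F_M\le6\Omega_M$ by (3). Chebyshev's inequality, and Markov's inequality with (4), give
$$\mathbb P(F_M\ge24\ell_I)\le\min\Big\{\frac{6\Omega_M}{(24\ell_I)^2},\ e^{-2\ell_I-\Omega_M/24}\Big\}.$$
We bound the minimum by the geometric mean. With $y_M=\Omega_M/48$ and $\ell_I\ge6$, this yields
$$\mathbb P(F_M\ge24\ell_I)\le\tfrac{17}{144}\,e^{-\ell_I}\sqrt{y_M}\,e^{-y_M}.$$
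Terms with $y_M=0$ vanish. For the others, $\sqrt y\,e^{-y}\le\min\{y^{1/2},y^{-1/2}\}$ and $y_M\ge2y_{2M}$. Hence
$$\sum_M\sqrt{y_M}\,e^{-y_M}\le\frac2{1-2^{-1/2}}<7.$$
Since $17\cdot7<144$, the claim follows from (6) and a union bound over $M$.

(b) Let $F$ be the sum in (6) with $v=V(s)$. The second bound in (4) gives
$$\mathbb P(F<24\ell_I)\le e^{2\ell_I}\,\mathbb Ee^{-F/12}\le e^{2\ell_I-3\ell_I}.\qquad\square$$

The next lemma transfers part (a) to a data-dependent fixed point.

**Lemma 8.** *Let $V^\circ$ be the fixed point of a regular operator $\mathcal T$. With probability at least $1-Se^{-L}$, for all $s$ and $I$,*
$$\widehat{\mathcal T}_IV^\circ(s)\ge V^\circ(s)-\tfrac1B\quad\Longrightarrow\quad\mathcal T^{\pi_I}V^\circ(s)\ge V^\circ(s)-\tfrac1B.$$

*Proof.* For $I=\emptyset$ the implication always holds, because rewards are nonnegative. For nonempty $I$ with $n_I\le24\ell_I$ it is vacuous. Fix $s$ and any other $I$, and condition on the samples of all states except $s$.

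For $u\in\mathbb R$, let $\mathcal T_u$ agree with $\mathcal T$ outside $s$ and take the constant value $u$ at $s$. It is a monotone contraction. Its fixed point $V^u$ does not depend on the samples at $s$, and $V^u=V^\circ$ when $u=V^\circ(s)$.

For $t\ge0$ we have $\mathcal T_{u+t}V^u\ge V^u$ and $\mathcal T_{u+t}(V^u+t\mathbf 1)\le V^u+t\mathbf 1$. Iterating gives $V^u\le V^{u+t}\le V^u+t\mathbf 1$. Therefore the functions
$$f(u)=\mathcal T^{\pi_I}V^u(s)-u,\qquad\widehat f(u)=\widehat{\mathcal T}_IV^u(s)-u$$
are continuous and decrease at rate at least $1-\gamma$.

Let $u_I$ solve $f(u_I)=-1/B$. This point does not depend on the samples at $s$. So Lemma 7(a) gives $\widehat f(u_I)<-1/B$ except with probability $e^{-\ell_I}$. On that event, $\widehat f(V^\circ(s))\ge-1/B$ implies $V^\circ(s)<u_I$, and hence $f(V^\circ(s))>-1/B$. A union bound using (5) completes the proof. $\square$

We now turn a comparator into a vector with positive average score.

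**Lemma 9.** *Let $h$ satisfy $\min h=0$, and put $H=\|h\|_{\rm span}+1$. Let $26H\le M\le B$ and $g\in[0,1]$, and define*
$$W=h+12h^2/M+Bg\mathbf 1,$$
*where the square is entrywise. Then $W(s)-\gamma\min W\le M$ for all $s$. Moreover, suppose that $\zeta\ge0$ and a distribution $\nu$ satisfy*
$$\mathbb E_{a\sim\nu}[r(s,a)+P_{sa}h]-h(s)\ge g+26H/M+M\zeta.\tag{9}$$
*Then the score (8) with $V=W$ satisfies $\mathbb E_{a\sim\nu}x_s(a)\ge\zeta$.*

*Proof.* Let $w=h+12h^2/M$, so that $\min w=0$ and $w\le\frac32(H-1)$. Then $W(s)-\gamma\min W=w(s)+g\le M$.

Draw $a\sim\nu$ and $s'\sim P_{sa}$, and put $D=h(s')-h(s)$. We have
$$MZ=r(s,a)-g-\frac{w(s')}B+w(s')-w(s),\qquad w(s')-w(s)=\Big(1+\frac{24h(s)}M\Big)D+\frac{12D^2}M.$$
Also $|r(s,a)-g-w(s')/B|\le2$, and
$$|w(s')-w(s)|=|D|\Big(1+\frac{12(h(s)+h(s'))}M\Big)\le2|D|.$$
It follows that $\frac32MZ^2\le12(1+D^2)/M$.

The terms in $D^2$ now cancel in the score. By (9), $\mathbb ED\ge-1$. Using $M\le B$, we obtain
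$$M\,\mathbb E_\nu x_s\ge\mathbb E[r(s,a)+D]-g-\frac{\frac32(H-1)+24(H-1)+12}M\ge M\zeta.\qquad\square$$

The key step is that a large enough average score guarantees a set $I$ to which Lemma 7(b) applies. Let $c_0=11\cdot576$.

**Lemma 10.** *Fix a state $s$, a bounded measurable function $x\le1$ on $\mathcal A$, and a distribution $\nu\le C\pi_0(\cdot\mid s)$ with $\mathbb E_\nu x\ge c_0\Gamma(C)/B$. With probability at least $1-e^{-L}$ over the list, some $I$ satisfies $\sum_{i\in I}n_ix(a_i)\ge36\ell_I$.*

*Proof.* We use that $n_i\ge B/(4d_i)$ whenever $B\ge2d_i$.

First suppose that we are in the finite case and $\Gamma(C)=A(L+J)$. Every action is listed, so some position has $x(a_i)\ge c_0A(L+J)/B$. Since $x\le1$, we have $B\ge2A$, and so $n_i\ge B/(4A)$. Hence $n_ix(a_i)\ge72(L+J)\ge36\ell_{\{i\}}$.

Now suppose that $\Gamma(C)=CLJ^2$. Define
$$y(a)=\frac{B\max\{x(a),0\}}{576J^2},\qquad\text{so that}\qquad\mathbb E_{\pi_0}y\ge\frac{\mathbb E_\nu y}C\ge11L.$$
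Let $I=\{i:y(a_i)\ge\max\{i,L\}\}$. For $i\in I$ we have $d_i\le\min\{K,Jy(a_i)\}$. Since $x\le1$, this gives $B\ge2d_i$, and therefore
$$n_ix(a_i)\ge\frac{144J^2y(a_i)}{d_i}\ge144\max\Big\{J,\frac{y(a_i)}K\Big\}.$$
As $36b_i\le72J$, it follows that $n_ix(a_i)-36b_i\ge72\max\{1,y(a_i)/K\}$. So it suffices to show that
$$\sum_{i\in I}\max\{1,y(a_i)/K\}\ge L.\tag{10}$$
Actions with $y<L$ contribute at most $L$ to $\mathbb E_{\pi_0}y$. One of the following two cases must therefore occur.

*Case 1: actions with $y\ge\max\{L,K\}$ contribute at least $L$.* This happens only in the finite case, since in the general case $y<B=K$. Each such action appears once in the list, and its position belongs to $I$. Their values $y(a)/K$ sum to at least $L$, so (10) holds surely.

*Case 2: actions with $L\le y<K$ contribute at least $9L$.* Each $a_i$ has marginal law $\pi_0(\cdot\mid s)$, so
$$\mathbb E|I|\ge\mathbb E_{\pi_0}\big[\lfloor y\rfloor\,\mathbb I\{L\le y<K\}\big]\ge9L-1\ge8L.$$
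By the Chernoff bound, $|I|\ge4L$ with probability at least $1-e^{-L}$, which implies (10). $\square$

*Proof of Theorems 1 and 3.* **Validity of the certificate.** Let $I$ be the set chosen at $s$. By monotonicity and (7),
$$\widehat{\mathcal T}_I\widehat V(s)\ge\widehat{\mathcal T}_I\widetilde V(s)=\widehat{\mathcal T}\widetilde V(s)\ge\widehat V(s)-1/B.$$
On the event of Lemma 8 we therefore have $r_{\widehat\pi}+\gamma P_{\widehat\pi}\widehat V\ge\widehat V-\mathbf 1/B$. Multiplying by $P_{\widehat\pi}^\infty$ gives $\rho^{\widehat\pi}\ge(\min\widehat V-1)/B$. Since $\widehat V\ge\widetilde V$ and $\rho^{\widehat\pi}\ge0$, we conclude that $\rho^{\widehat\pi}\ge\widehat\rho$.

**One comparator.** Fix $\pi$ and $h$, and let $H=\|h\|_{\rm span}+1$. Fix vectors $\zeta,z$ and a scalar $\bar\zeta$ such that
$$\zeta(s)\ge c_0\Gamma(C_\pi(s))/B\ \text{ for all }s,\qquad\zeta+P_\pi z-z\le\bar\zeta\mathbf 1.$$
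Evaluating at a minimizer of $z$ shows that $\bar\zeta\ge1/B$. Put $\beta=\sqrt{26H\bar\zeta}$, so that $\beta\ge2/B$. We claim that
$$\mathbb P\big(\widehat\rho\ge g(\pi,h)-4\beta-26\|z\|_{\rm span}\big)\ge1-2Se^{-L}.\tag{11}$$

This is trivial if $\beta\ge1$. Otherwise $\beta/\bar\zeta=26H/\beta$ lies in $[1,B]$. Let $M\in\mathcal M$ be the largest power of two not exceeding it. Put $h'=h-Mz$, shifted so that its minimum is zero, and let $H'=\|h'\|_{\rm span}+1\le H+M\|z\|_{\rm span}$. Define
$$g=g(\pi,h)-M\bar\zeta-26H'/M\ \ge\ g(\pi,h)-3\beta-26\|z\|_{\rm span}.$$
If $g\le0$, the claim is again trivial. If $g>0$, then $g\le1$ and $26H'\le M$, because $g(\pi,h)\le1$. Moreover,
$$r_\pi+P_\pi h'-h'\ge(g+26H'/M)\mathbf 1+M\zeta.$$

Apply Lemma 9 to $h'$. It gives a deterministic vector $W$ whose scores satisfy $\mathbb E_{\pi(\cdot\mid s)}x_s\ge\zeta(s)$ for every $s$. At each state, Lemma 10 supplies a set $I$ determined by the list, and Lemma 7(b) then gives $\widehat{\mathcal T}_IW(s)\ge W(s)$. Each of these two steps fails with probability at most $e^{-L}$.

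Thus $\widehat{\mathcal T}W\ge W$ with probability at least $1-2Se^{-L}$. On that event $\widehat V\ge W\ge Bg\mathbf 1$, and (7) gives $\widehat\rho\ge g-2/B\ge g-\beta$. This proves (11).

**All comparators.** Each instance of (11) compares the same random variable $\widehat\rho$ with a deterministic threshold. Take a sequence of thresholds increasing to their supremum. By continuity of probability, all instances hold simultaneously with probability at least $1-2Se^{-L}$. Including the validity event, the total failure probability is at most $3Se^{-L}\le\delta$.

For Theorem 1, take $z=0$ and $\zeta\equiv\bar\zeta=c_0\Gamma(C_\pi)/B$, and note that $4\sqrt{26c_0}<1700$. For Theorem 3, take $h=h^\pi$ and
$$(\zeta,z,\bar\zeta)=\frac{c_0LJ^2}B\,\big(C_\pi(\cdot),\,u^\pi,\,\overline C_\pi\big).\qquad\square$$

*Proof of Corollary 2.* Apply Theorem 1 with $h=h^\star$.

For (a), take a policy with zero gaps and use $\Gamma\le A(L+J)=O(A\log(2SA/\delta))$. If $n_i=n$, run the proof of Theorem 1 with $A(L+J)$ in place of $\Gamma$. Only the first part of the proof of Lemma 10 is then needed, and it uses only $n_i\ge B/(4A)$.

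For (b), let $\pi$ be uniform on $k$ actions with gap at most $\varepsilon/2$ at each state. Then $C_\pi=A/k$ and $g(\pi,h^\star)\ge\rho^\star-\varepsilon/2$.

For (c), let $\pi(\cdot\mid s)$ be uniform on a subcube containing $a_s^\star$ with side $t=\min\{1,\varepsilon/(2\lambda)\}^{1/\alpha}$. Then $C_\pi=t^{-d}$ and $g(\pi,h^\star)\ge\rho^\star-\varepsilon/2$. $\square$

### B.2 Proof of Theorem 6

First consider a single round with $n_i=n$ and $B=An$. Let $\zeta=c_0(L+J)/n$ and $\beta=\sqrt{26H^\star\zeta}$. As in Corollary 2(a), we have $\rho^{\widehat\pi}\ge\widehat\rho\ge\rho^\star-4\beta$ except with probability $3Se^{-L}$.

To bound $\rho^\star$ from above, replace the reward by $1-r$, and for this reward define
$$\mathcal T'V(s)=\min_{i\le A}\max\{\gamma\min V,\ \widehat{\mathcal T}_{\{i\}}V(s)\}.$$
This operator is regular and satisfies $\mathbf 0\le\mathcal T'\mathbf 0\le\mathbf 1$. Let $V'$ be its fixed point. Let $\rho'$ be the certificate computed from $\mathcal T'$ by steps 2 and 4 of Algorithm 1.

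For each $s$ and $i$, either $\gamma\min V'\ge V'(s)$ or $\widehat{\mathcal T}_{\{i\}}V'(s)\ge V'(s)$. On the event of Lemma 8, both alternatives imply
$$1-r(s,a_i)+\gamma P_{sa_i}V'\ge V'(s)-1/B.$$
So every policy has gain at least $\rho'$ for the reward $1-r$. In other words, $\rho^\star\le1-\rho'$.

We next show that $\rho'\ge1-\rho^\star-4\beta$. The optimality equation says that $h=\max h^\star-h^\star$ satisfies
$$1-r(s,a)+P_{sa}h-h(s)\ge1-\rho^\star\quad\text{for all }(s,a).$$
We may assume $\beta<1$. Choose $M$ as in the proof of (11), and let $g=1-\rho^\star-M\zeta-26H^\star/M\ge1-\rho^\star-3\beta$. We may also assume $g>0$.

Lemma 9, applied with point masses $\nu$, gives $x_s(a)\ge\zeta$ for all $(s,a)$. Hence $nx_s(a_i)\ge36\ell_{\{i\}}$ for all $i$. By Lemma 7(b) and (5), $\mathcal T'W\ge W$ except with probability $Se^{-L}$. On that event $\rho'\ge g-2/B\ge1-\rho^\star-4\beta$.

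Altogether, except with probability $5Se^{-L}\le\delta$,
$$\widehat\rho\le\rho^{\widehat\pi}\le\rho^\star\le1-\rho',\qquad1-\rho'-\widehat\rho\le8\beta.$$

Now run rounds $k=1,2,\dots$ with failure probability $\delta_k=\delta/(2k^2)$ and $n=\lceil2^k\varepsilon^{-2}\log(2SA/\delta_k)\rceil$. Stop when $1-\rho'-\widehat\rho\le\varepsilon$. With probability at least $1-\delta$, the last display holds in every round. In round $k$ we have $\beta^2=O(H^\star\varepsilon^22^{-k})$, so the algorithm stops by round $\log_2H^\star+O(1)$. Summing the sample sizes proves the theorem. $\square$

### B.3 Hard instances

We use a standard two-state construction. Let $p=1/H\le1/4$ and $\eta\in(0,1/2]$. There are $G=S/2$ disjoint components. Component $k$ has a state $s_k^+$ with reward $1$ and a state $s_k^-$ with reward $0$.

- From $s_k^-$, every action moves to $s_k^+$ with probability $p$.
- From $s_k^+$, a *good* action moves to $s_k^-$ with probability $(1-\eta)p$. Any other action does so with probability $p$.
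- Otherwise the state does not change.

If a policy gives probability $q_k$ to the good actions at $s_k^+$, its gain in that component is $1/(2-\eta q_k)$. Suppose every component has a good action, and let $\pi$ be uniform on the good actions at each $s_k^+$ and on all actions at each $s_k^-$. Then $\pi$ is gain-optimal, with constant gain $1/(2-\eta)$ and $H_\pi=H/(2-\eta)+1\le H$. The loss of any policy in component $k$ is
$$\frac1{2-\eta}-\frac1{2-\eta q_k}\ge\frac{\eta(1-q_k)}4.\tag{12}$$

Let $\xi$ be the log-likelihood ratio of "good" against "not good" for one query at $s_k^+$. If the state changes, then $-2\eta\le\xi\le0$. Otherwise $0\le\xi\le2\eta p$. Put
$$\iota=5p\eta^2.$$
Under either hypothesis, $\mathbb E\xi^2\le\iota$. Both Kullback–Leibler divergences are also at most $\iota$, by the Bernoulli bound $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$. Below we specify $\eta$ through $\iota$.

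**Lemma 11.** *Fix a component $k$ and $\tau\in(0,1/2)$. The instance can be made communicating, without changing $\rho^\pi$, $H_\pi$ or the optimality of $\pi$, so that two properties hold. Every policy has gain within $3G\tau$ of $1/(2-\eta q_k)$. The law of any experiment with at most $SB$ queries changes by at most $SB\tau$ in total variation.*

*Proof.* Put $\tau_k=\tau^2$ and $\tau_l=\tau$ for $l\ne k$. At each $s_l^-$, move probability $\tau_l$ from the self-loop to a uniformly random state among $s_1^-,\dots,s_G^-$. Every policy is now irreducible. The bias of $\pi$ is equal at all the states $s_l^-$, so the same gain and bias still solve the optimality equation.

Let $\mu$ be the stationary distribution of any policy. Flow balance gives $\mu(s_l^+)=\mu(s_l^-)/(1-\eta q_l)$, and shows that $\mu(s_l^-)\tau_l$ does not depend on $l$. So the mass outside component $k$ is at most $3G\tau$, which proves the first property. The second follows by coupling the answers one query at a time. $\square$

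### B.4 Proof of Theorem 4

We put a prior on the good sets and fix the algorithm's internal randomness, so that its allocation is deterministic. Call a component *light* if $s_k^+$ receives at most $4B$ queries. At least half of the components are light. Say that component $k$ *fails* if the output has $q_k\le3/4$. Let $\phi=\frac14e^{-L/10}$.

**Case $J\ge12$.** Let $m=\lfloor(J-4)/2\rfloor$, so that $m\ge\max\{4,J/4\}$. Draw $j$ uniformly from $\{m+1,\dots,2m\}$. Make each action at each $s_k^+$ good independently with probability $e^{-j}$, and set
$$\iota=\iota_j=\frac{c_1Lm^2e^j}B,\qquad c_1=\frac1{2560}.$$
We have $e^{-j}A\ge e^3L\ge8L$. Together with the assumption on $B$, this ensures $\eta\le1/2$.

By the Chernoff bound, every component has at least $e^{-j}A/2$ good actions, except with probability $Ge^{-L}\le\delta$. Outside this exceptional event, $C_\pi\le2e^j$, and so
$$\eta^2=H\iota/5\ge c\,HC_\pi LJ^2/B.\tag{13}$$

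Given $j$, call an action *flagged* if its posterior probability of being good exceeds $1/2$. This requires its total log-likelihood ratio $\Lambda$ to exceed $\log(e^j-1)\ge m$.

Consider an action $a$ that receives $n\ge1$ queries; an unqueried action is never flagged. Let $\alpha_{aj}$ be the probability that it is flagged, given $j$. A flagged action is good with conditional probability at least $1/2$, so
$$\alpha_{aj}\le2e^{-j}\,\mathbb P(\Lambda>m\mid j,\ a\text{ good})\le\tfrac12 .$$
If $a$ is good, then $\Lambda$ has mean and variance at most $y_j=n\iota_j$. When $y_j\le m/2$, Chebyshev's inequality bounds the conditional probability above by $4y_j/m^2$. Substituting $e^{-j}=c_1Lm^2n/(By_j)$ gives
$$\alpha_{aj}\le\frac{2c_1Ln}B\cdot\begin{cases}4&\text{if }y_j\le m/2,\\m^2/y_j&\text{if }y_j>m/2.\end{cases}$$
Since $y_{j+1}=ey_j$, summing over the $m$ values of $j$ yields
$$\sum_j\alpha_{aj}\le\frac{2c_1Ln}B\Big(4m+\frac{2m}{1-1/e}\Big)\le\frac{16c_1Lmn}B.$$

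In a light component we therefore have $\sum_j\sum_a\alpha_{aj}\le64c_1Lm$. Call the pair $(k,j)$ *hard* if $\sum_a\alpha_{aj}\le128c_1L$ in component $k$. By Markov's inequality, at least a quarter of all pairs are hard. For a hard pair, the probability that no action is flagged is
$$\prod_a(1-\alpha_{aj})\ge e^{-2\sum_a\alpha_{aj}}\ge e^{-L/10}.$$

Given $j$ and all the data, the good sets of different components are independent. In a component with no flagged action, $q_k$ has posterior mean at most $1/2$. Such a component therefore fails with posterior probability at least $1/3$. The data of different components are also independent given $j$. Hence, if $G_j$ components are hard at scale $j$,
$$\mathbb P(\text{some component fails})\ge\mathbb E_j\big[1-(1-\phi)^{G_j}\big]\ge\tfrac14\big(1-(1-\phi)^G\big).\tag{14}$$
The last step uses the concavity of $t\mapsto1-(1-\phi)^t$ and $\mathbb EG_j\ge G/4$.

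**Case $J<12$.** Independently in each component, let the good set be the first or the second half of $\mathcal A$, with equal probability. Take $\iota=L/(40B)$. Then $\eta\le1/2$ and $C_\pi=2$, and (13) holds.

In a light component, the divergence between the two hypotheses is at most $4B\iota=L/10$. By the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020), any test between two equally likely hypotheses errs with probability at least $\frac14e^{-\mathrm{KL}}$, which here is at least $\phi$. An output with $q_k>3/4$ identifies the good half. By independence, the probability of identifying every good half is at most the product of the individual optimal success probabilities. So the final bound in (14) holds in this case too.

**Conclusion.** Since $L\le\log(S/\delta)+3$, we have $\phi G\ge\delta^{1/10}/6$. The right side of (14) is thus at least
$$\tfrac18\min\{1,\phi G\}\ge\delta^{1/10}/48>3\delta.$$
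Average over the algorithm's randomness and discard the exceptional event. Some fixed instance satisfying (13) then has a failing component with probability greater than $2\delta$. By (12), the loss in that component is at least $\eta/16$. This proves the first assertion.

For the communicating version, use the values of $L$ and $J$ for $S=2$. Choose one component $k$ uniformly at random and draw its good set as above. Make all actions good in the other components. With probability at least $1/4$, the pair $(k,j)$ is hard (or $k$ is light, when $J<12$). So component $k$ fails with probability at least $\phi/4>3\delta$.

As before, some fixed instance satisfies (13) and has component $k$ fail with probability greater than $2\delta$. Apply Lemma 11 with $\tau$ so small that $SB\tau\le\delta$ and $3G\tau\le\eta/32$. The loss is then at least $\eta/32$ with probability greater than $\delta$. $\square$

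### B.5 Proof of Theorem 5

Split $\mathcal A$ into $C$ equal blocks. Independently in each component, make one uniformly random block good. Then $C_\pi=C$. Take $\iota=C/(512B)$, so that $\eta^2=HC/(2560B)\le1/4$.

Under this prior, some state $s_k^+$ receives at most $2B$ queries in expectation. It therefore receives more than $16B$ with probability at most $1/8$. Abort the algorithm if it tries to exceed that number. Let $Q_b$ be the output's probability of block $b$ at $s_k^+$, with $Q_b=0$ after an abort. Let $N_b$ be the number of queries made to that block at $s_k^+$.

Write $\mathbb P_b$ for the law of the truncated experiment when block $b$ is good in component $k$, and $\mathbb P_0$ when no block is. In both cases the other components are drawn from the prior. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le\iota\,\mathbb E_0N_b$. By Pinsker's and Jensen's inequalities,
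$$\frac1C\sum_b\mathbb E_bQ_b\le\frac1C+\sqrt{\frac{16B\iota}{2C}}\le\frac58.$$
For the original algorithm it follows that $\mathbb Eq_k\le3/4$, and so $\mathbb P(q_k\le7/8)\ge1/7$. The same bound holds for some fixed instance. Now apply (12) and Lemma 11 with $\tau$ sufficiently small. $\square$

## C Example

The gain in Theorem 1 cannot be recovered by a better analysis of any algorithm that samples all state-action pairs equally.

**Theorem 12.** *Let $A\ge32$ and $n\ge H\ge4$. For every algorithm that takes $n$ samples from each state-action pair, there is a two-state communicating MDP, having a gain-optimal policy $\pi$ with $H_\pi\le H$ and $C_\pi\le4$, on which*
$$\rho^\star-\rho^{\widehat\pi}\ge\frac c{\log A}\sqrt{\frac Hn}$$
*with probability at least $1/10$.*

On the same MDP and with the same budget, Algorithm 1 has error $O\big(\sqrt{HLJ^2/(An)}\big)$ with probability at least $1-\delta$. This is smaller by a factor of $\sqrt A$, up to logarithms.

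*Proof.* Use one component from Appendix B.3, and make each action good independently with probability $1/2$. Let $t=\log_2(6A)$ and $\iota=1/(2nt^2)$. Then $\eta^2=H/(10nt^2)\le1/4$ and $t\xi\le2t\eta p\le1$.

Under either hypothesis, the log-likelihood ratio $\Lambda$ of an action satisfies
$$\mathbb Ee^{t\Lambda}\le\exp\big((t+t^2)n\iota\big)\le e.$$
Hence $\mathbb P(\Lambda>\log2)\le e\,2^{-t}\le1/(2A)$. With probability at least $1/2$, every action therefore has posterior probability at most $2/3$ of being good. In that event, Markov's inequality gives $q_1\le8/9$ with posterior probability at least $1/4$.

By (12), the loss is at least $\eta/36$ with probability at least $1/8$. By Hoeffding's inequality, fewer than $A/4$ actions are good with probability at most $e^{-A/8}\le e^{-4}$. Since $1/8-e^{-4}>1/10$, some instance with $C_\pi\le4$ has the claimed property. $\square$
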